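# Recursive copula estimators asymptotically equivalent to the empirical copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two rank-based recursive estimators of the copula are proposed for i.i.d. data with continuous marginals. At each evaluation point, they use a fixed number of registers and a fixed number of operations per observation. Given $\gamma<2/3$, the first can be tuned so that, for every copula, it is almost surely within $O(n^{-\gamma})$ of the empirical copula, uniformly on the unit cube. It therefore inherits the central limit theorems of the empirical copula, with no excess variance. The second attains the rate $n^{-3/4}$, up to logarithms, under a second-order smoothness condition. Neither exponent can be exceeded with $n^{o(1)}$ bits of memory: the first in the worst case over copulas, the second already under independence.

*Keywords:* Asymptotic theory; Empirical copula; Lower bounds; Ranks; Recursive methods

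## 1. Introduction

The dependence between the components of a random vector is described, free of their scales, by its copula. If $\mathbf X=(X_1,\dots,X_d)^\top$, $d\ge2$, has distribution function $F$ and continuous marginals $F_1,\dots,F_d$, its copula $C$ is the distribution function of $\mathbf U=(F_1(X_1),\dots,F_d(X_d))^\top$. Throughout, the marginals are continuous and $\mathbf X_i=(X_{i,1},\dots,X_{i,d})^\top$, $i\ge1$, are independent copies of $\mathbf X$.

The reference nonparametric estimator is the empirical copula of Deheuvels (1979), $\widehat C_n(\mathbf u)=n^{-1}\sum_{i=1}^n\mathbf 1(\mathbf X_i\le\mathbf Q_n^{\mathbf u})$. Here the $j$th entry of $\mathbf Q_n^{\mathbf u}$ is the $\lceil nu_j\rceil$th smallest of $X_{1,j},\dots,X_{n,j}$, or $-\infty$ if $u_j=0$. Since these quantiles move with $n$, updating $\widehat C_n$ requires access to past data.

Camirand Lemyre and Decrouez (2021) obtained an $O(1)$ update by estimating the quantiles through stochastic approximation. Their Theorem 1 gives asymptotic normality at finitely many interior points. It assumes a smooth $F$, marginal densities that are locally positive and twice continuously differentiable, and tuning constants lying below the unknown density values. The limiting variance exceeds that of $\widehat C_n$.

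We show that, with a different recursion, the same order of cost suffices to remove both the excess variance and the conditions on the marginal densities. Our first estimator differs from $\widehat C_n$ by $o(n^{-1/2})$, almost surely and uniformly on $[0,1]^d$, whatever the copula. It is thus asymptotically normal wherever $C$ is differentiable, and satisfies a functional central limit theorem under the condition of Segers (2012). We also determine how closely $\widehat C_n$ can be followed with small memory. The critical exponent is $2/3$ over all copulas, and $3/4$ under second-order smoothness.

The closest methods come from the literature on data streams. Gregory (2019) approximates a bivariate empirical copula within $5\epsilon$, at all points and for arbitrary streams, with a memory bound of $O(\epsilon^{-2}\log^2(\epsilon n))$. For a univariate stream in random order, Guha and McGregor (2009) locate a quantile by bracketing with random pivots, and derive memory lower bounds from an indexing argument. We adapt both ideas. McGregor and Valiant (2012) return, at the end of such a stream, a median with the optimal rank error $n^{1/3+o(1)}$, using a constant number of registers. The univariate form of the exponent $2/3$, and the principle of repeatedly re-aiming at the moving sample quantile, are due to them.

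Here a joint count must be transported along with the quantiles, for a possibly singular copula, and the bound must hold for all large $n$ and all $\mathbf u$ at once. The univariate lower bounds do not apply either, since approximating $\widehat C_n(\mathbf u)$ does not require locating a sample quantile.

## 2. Definition of the recursive estimators

For $\mathbf x\in[-\infty,\infty]^d$ and a set $I$ of consecutive integers, put
$$N_{I,0}(\mathbf x)=\sum_{i\in I}\mathbf 1(\mathbf X_i\le\mathbf x),\qquad N_{I,j}(\mathbf x)=N_{I,j}(x_j)=\sum_{i\in I}\mathbf 1(X_{i,j}\le x_j),\quad 1\le j\le d.$$
We write $N_{n,j}$ when $I=\{1,\dots,n\}$. A *marker* is a point $\mathbf x$ together with integer counters $\mathbf S=(S_0,\dots,S_d)$, where $S_j(n)$ is meant to approximate $N_{n,j}(\mathbf x)$. Every marker in memory is updated by
$$S_j(n)=S_j(n-1)+N_{\{n\},j}(\mathbf x),\qquad 0\le j\le d.\tag{2.1}$$

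We first explain how to move a marker. *Epoch* $k\ge0$ is the set $\{2^k+1,\dots,2^{k+1}\}$. A *block* is a subset $\{t+1,\dots,t+m\}$ of an epoch, where $m$ is a power of two dividing $t$. For a block in epoch $k$, let $K=10k$ and $r=\lfloor m/(2K+1)\rfloor$.

The *relocation* of $(\mathbf x,\mathbf S)$ towards $\mathbf u\in[0,1]^d$ over this block leaves the marker in place if $r=0$. Otherwise, cut the beginning of the block into consecutive runs $I_1,I_1',\dots,I_K,I_K',I^*$ of length $r$. For each $j\in\{1,\dots,d\}$, start from the bracket $(a_j,b_j)=(-\infty,\infty)$ and perform $K$ rounds. In round $p$, let $z$ be the first $X_{i,j}$, $i\in I_p$, that falls in $(a_j,b_j)$. If there is none, skip the round. Otherwise set $a_j=z$ if
$$t^{-1}S_j(t)+r^{-1}\{N_{I_p',j}(z)-N_{I_p',j}(x_j)\}-u_j\tag{2.2}$$
is negative, and $b_j=z$ if it is not. After the last round, put $\mathbf y=(b_1,\dots,b_d)^\top$. At time $t'=t+m$, return the marker at $\mathbf y$ whose $j$th counter, $0\le j\le d$, is the integer in $[0,t']$ nearest to
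$$S_j(t')+(t'/r)\{N_{I^*,j}(\mathbf y)-N_{I^*,j}(\mathbf x)\},\tag{2.3}$$
with ties rounded down. In (2.3), fresh data are used to estimate how the discarded data would have been counted at the new location.

Now fix $\mathbf u\in[0,1]^d$ and an integer $L\ge1$, and put
$$\beta_\ell=\frac{2^{L+1}-2+2^{L-\ell}}{3\cdot2^L-2},\qquad 0\le\ell\le L,$$
so that $1=\beta_0>\dots>\beta_L>2/3$. We keep markers $M_0,\dots,M_L$, all started at time $0$ from $\mathbf x=(\infty,\dots,\infty)^\top$ and $\mathbf S=\mathbf 0$. At level $\ell$, epoch $k$ is cut into blocks of length $2^{\lfloor k\beta_\ell\rfloor}$. At the start of each such block, a copy of $M_{\max(\ell-1,0)}$ is taken and relocated towards $\mathbf u$. The result replaces $M_\ell$ at the end of the block. Replacements due at a given time precede the copies taken at that time. The first estimator is
$$C_{n,L}(\mathbf u)=S_0(n)/n,\qquad\text{with $S_0$ read from }M_L.\tag{2.4}$$
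For $L=1$, there are two markers, moved about every $n$ and every $n^{3/4}$ observations.

The second estimator, defined for $\mathbf u\in(0,1)^d$, keeps only $M_0$ and applies a one-step linear correction with finite-difference slopes. Let $\sigma(v)=\{v(1-v)\}^{1/2}$ and $h_{k,j}=\pm2^{-k/4}\sigma(u_j)$, with the plus sign if and only if $u_j\le1/2$. Over epoch $k$, for each $j$, an extra copy of $M_0$ is relocated towards $\mathbf u+h_{k,j}\mathbf e_j$, where $\mathbf e_j$ is the $j$th unit vector. Let $S_0^{[j]}$ be the zeroth counter it returns. With $\mathbf S$ read from the new $M_0$, set $D_j$ equal to the projection on $[0,1]$ of $\{S_0^{[j]}-S_0(2^{k+1})\}/(2^{k+1}h_{k,j})$. Initially $D_j=0$. Using the current $D_j$ and $M_0$, define
$$\mathcal C_n(\mathbf u)=\frac{S_0(n)}n+\sum_{j=1}^dD_j\Big\{u_j-\frac{S_j(n)}n\Big\}.\tag{2.5}$$

Both estimators depend on the data only through comparisons, and neither needs the final sample size. For each $\mathbf u$, the number of registers and the number of operations per observation are $O(dL)$ for (2.4) and $O(d^2)$ for (2.5).

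## 3. Asymptotic equivalence and normality

Put $\gamma_L=1-\beta_L/2=2/3-(18\cdot2^L-12)^{-1}$. Thus $\gamma_1=5/8$, $\gamma_2=13/20$ and $\gamma_L\uparrow2/3$.

**Theorem 1.** *There is a constant $A$, depending only on $d$, such that for every $F$ with continuous marginals, every $L\ge1$ and every $n_0\ge2$, with probability at least $1-An_0^{-1/4}$,*
$$\sup_{\mathbf u\in[0,1]^d}|C_{n,L}(\mathbf u)-\widehat C_n(\mathbf u)|\le AL^2n^{-\gamma_L}(\log n)^2\qquad\text{for all }n\ge n_0.$$
*In particular, for fixed $L$, the supremum is almost surely $O(n^{-\gamma_L}\log^2n)=o(n^{-1/2})$.*

Denote the partial derivatives of $C$ by $C^{(j)}$ and $C^{(i,j)}$. The next results use the following conditions, the second of which concerns a set $\mathcal U\subset(0,1)^d$.

($\mathcal S_1$) For each $j$, $C^{(j)}$ exists and is continuous on $\{\mathbf u\in[0,1]^d:0<u_j<1\}$.

($\mathcal S_2$) For some $\epsilon>0$, on the set of $\mathbf v\in(0,1)^d$ at distance less than $\epsilon$ from $\mathcal U$, $C$ is twice continuously differentiable and all the functions $\sigma(v_i)\sigma(v_j)C^{(i,j)}(\mathbf v)$ are bounded.

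Condition ($\mathcal S_1$) is Condition 2.1 of Segers (2012). His Condition 4.1, satisfied for instance by nondegenerate bivariate Gaussian copulas, implies ($\mathcal S_2$) with $\mathcal U=(0,1)^d$. For compact $\mathcal U$, ($\mathcal S_2$) only asks for two continuous derivatives near $\mathcal U$.

Let $\chi_{\mathbf u}=\sum_{j:0<u_j<1}C^{(j)}(\mathbf u)\mathbf 1(U_j\le u_j)$ and $\psi_{\mathbf u}=\mathbf 1(\mathbf U\le\mathbf u)-\chi_{\mathbf u}$.

**Corollary 1.** *Fix $L\ge1$.*

*(i) If $C$ is differentiable at $\mathbf u_1,\dots,\mathbf u_q\in(0,1)^d$, the vector with entries $n^{1/2}\{C_{n,L}(\mathbf u_i)-C(\mathbf u_i)\}$ converges weakly to a centered normal vector with covariances $\mathrm{Cov}(\psi_{\mathbf u_i},\psi_{\mathbf u_j})$.*

*(ii) Under ($\mathcal S_1$), $n^{1/2}(C_{n,L}-C)$ converges weakly in $\ell^\infty([0,1]^d)$ to a centered Gaussian process with continuous paths and covariance $\mathrm{Cov}(\psi_{\mathbf u},\psi_{\mathbf v})$.*

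In Theorem 1 of Camirand Lemyre and Decrouez (2021), the covariance has the additional term $\kappa(2-\kappa)^{-1}\mathrm{Cov}(\chi_{\mathbf u_i},\chi_{\mathbf u_j})$, where $\kappa\in(0,2)\setminus\{1\}$ is a step-size parameter. This term can dominate. For the bivariate independence copula at $(v,v)$, the ratio of their asymptotic variance to ours is $1+2\kappa v/\{(2-\kappa)(1-v)\}$. It equals $7$ when $\kappa=0.5$ and $v=0.9$, and is unbounded in $v$ for every $\kappa$.

**Theorem 2.** *Under ($\mathcal S_2$), almost surely,*
$$\sup_{\mathbf u\in\mathcal U}|\mathcal C_n(\mathbf u)-\widehat C_n(\mathbf u)|=O\{n^{-3/4}(\log n)^{9/4}\}.$$

Up to logarithms, this is the rate in the linear representation of $\widehat C_n$ itself (Stute, 1984; Segers, 2012, Proposition 4.2). Theorem 1 and its corollary are proved in Appendix A, and Theorem 2 in Appendix B.

## 4. Optimality of the rates

Call $T_n$ an *$s$-bit estimator* if $T_n=g(W_n)$, where $W_0$ is fixed and $W_i=g_i(W_{i-1},\mathbf X_i)\in\{0,1\}^s$. The measurable maps $g,g_1,\dots,g_n$ are arbitrary and may depend on $n$ and $\mathbf u$.

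**Theorem 3.** *Fix $\mathbf u\in(0,1)^d$. There is $c>0$ such that the following hold for all large $n$, all $1\le s\le n^{1/2}/(\log n)^2$ and every $s$-bit estimator $T_n$.*

*(a) There is a copula $C$, depending on $n$ and $T_n$, with an infinitely differentiable density taking values in $[1/2,3/2]$, such that when $F=C$,*
$$\mathbf P\{|T_n-\widehat C_n(\mathbf u)|>c(ns)^{-2/3}\}\ge1/4.$$

*(b) When $F$ is the independence copula,*
$$\mathbf P\{|T_n-\widehat C_n(\mathbf u)|>cn^{-3/4}s^{-1/2}\}\ge1/4.$$

The proof is in Appendix C. This model covers our estimators. With uniform marginals, truncating the data to $\lceil3\log_2n\rceil$ binary digits preserves all ranks with probability at least $1-d/n$. On that event, $C_{n,L}(\mathbf u)$ coincides with an $O(L\log n)$-bit estimator. Likewise $\mathcal C_n(\mathbf u)$ needs $O(\log n)$ bits, each $D_j$ being stored through its integer numerator.

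Hence the exponent $3/4$ in Theorem 2 cannot be increased with $n^{o(1)}$ bits, and no bound uniform in $F$ can have an exponent above $2/3$. For a given $n$, the choice $L=\lceil\log_2\log n\rceil$ in Theorem 1 gives the bound $O\{n^{-2/3}(\log n\,\log\log n)^2\}$, which matches (a) up to logarithms.

## 5. Discussion

Recursive computation of a copula estimate costs nothing to first order, even when the marginals have no density. The cost appears at second order, where it depends on the smoothness of the copula.

As with the earlier recursive estimator, memory is counted per evaluation point, and the points are chosen in advance. The constants in Section 2 were chosen to simplify the proofs. We report no simulations and claim no advantage in small samples. The exact logarithmic factors remain to be determined. We also do not know whether a fixed number of registers can achieve $n^{-2/3}$, up to logarithms, for all copulas and all $n$ simultaneously.

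## Appendix A. Proofs of Theorem 1 and Corollary 1

Almost surely, the $F_j(X_{i,j})$, $i\ge1$, are distinct, lie in $(0,1)$ and are ordered like the $X_{i,j}$. We may therefore assume $F=C$ and replace $-\infty,\infty$ by $0,1$. The supremum in Theorem 1 is a function of the ranks, hence measurable.

In Steps I–III, the constants in $\lesssim$ and $O(\cdot)$ depend only on $d$, and $\|\cdot\|$ is the maximum norm. Taking $A\ge2^{14}$, we may assume that $k_0\equiv\lfloor(\log_2n_0)/4\rfloor\ge14$. The blocks used in epochs $k\ge k_0$ then have $r\ge1$ and $m/r\lesssim k$.

*Step I* constructs an event that does not depend on $\mathbf u$. On this event, *Step II* analyzes one relocation and *Step III* combines the levels.

*Step I.* A box is a product of subintervals of $[0,1]$, and $P(B)=\mathbf P(\mathbf X\in B)$.

**Lemma 1.** *For $k\ge14$, the following hold on an event $\Omega_k$ with $\mathbf P(\Omega_k^c)\lesssim2^{-k}$.*

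*(i) For every set $I\subset\{1,\dots,2^{k+1}\}$ of consecutive integers and every box $B$,*
$$\big|\#\{i\in I:\mathbf X_i\in B\}-|I|P(B)\big|\lesssim\{k|I|P(B)\}^{1/2}+k.$$

*(ii) In every block of epoch $k$ with $r\ge1$, whatever the marker and the target, the final brackets satisfy $b_j-a_j\le1/r$.*

*Proof.* There are $2^{O(k)}$ pairs $(I,B)$ in which $B$ has its corners on the grid of mesh $2^{-k}$. Bernstein's inequality and a union bound give (i) for these pairs, with probability at least $1-2^{-k}$. Because the marginals are uniform, any box lies between two grid boxes, the inner one possibly empty, whose probabilities differ by at most $2d2^{-k}$. This proves (i).

For (ii), fix a block and a coordinate $j$. Let $\Pi_0=\{(0,1)\}$. Obtain $\Pi_p$ by splitting each interval of $\Pi_{p-1}$ at the first $X_{i,j}$, $i\in I_p$, that it contains, if any. Whatever the signs of (2.2), the bracket after round $p$ belongs to $\Pi_p$.

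Let $Z_p$ be the sum of the squared lengths of those intervals of $\Pi_p$ that are longer than $1/r$. Given the past, such an interval is split with probability at least $1-\exp(-1)$, at a uniformly distributed point. A uniform split multiplies the sum of squares by $2/3$ on average. Hence $\mathbf EZ_p\le0.8\,\mathbf EZ_{p-1}$, and
$$\mathbf P(Z_K>0)\le r^2(0.8)^{10k}\le m^28^{-k}.$$
There are $2^k/m$ blocks of length $m$. Summing over $m=1,2,4,\dots,2^k$ and over $j$ bounds the failure probability by $2d2^{-k}$. □

We now work on $\bigcap_{k\ge k_0}\Omega_k$, whose complement has probability $O(n_0^{-1/4})$. Fix $n\ge n_0$ and put $\lambda=\log n$. Define
$$R_{I,0}(\mathbf x)=N_{I,0}(\mathbf x)-|I|C(\mathbf x),\qquad R_{I,j}(\mathbf x)=N_{I,j}(\mathbf x)-|I|x_j\quad(j\ge1),$$
and write $R_{t,j}$ when $I=\{1,\dots,t\}$. These functions vanish at $(0,\dots,0)$ and at $(1,\dots,1)$. Changing one coordinate at a time expresses $\mathbf 1(\cdot\le\mathbf y)-\mathbf 1(\cdot\le\mathbf x)$ as a signed sum of indicators of $d$ boxes, each of probability at most $\|\mathbf y-\mathbf x\|$. Thus, for $I\subset\{1,\dots,n\}$ and $0\le j\le d$,
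$$|R_{I,j}(\mathbf y)-R_{I,j}(\mathbf x)|\lesssim(\lambda|I|\,\|\mathbf y-\mathbf x\|)^{1/2}+\lambda.\tag{A.1}$$
For $j\ge1$, the norm can be replaced by $|y_j-x_j|$.

*Step II.* The *error* and the *offset* of a marker at time $t$ are, respectively,
$$e=\max_{0\le j\le d}|S_j(t)-N_{t,j}(\mathbf x)|,\qquad w=\max_{1\le j\le d}|N_{t,j}(\mathbf x)-tu_j|.$$
Both are at most $t$, and (2.1) leaves the error unchanged.

**Lemma 2.** *Consider a relocation towards any $\mathbf u\in[0,1]^d$, with $r\ge1$, over a block $\{t+1,\dots,t+m\}\subset\{2^{k_0}+1,\dots,n\}$. Let the input have error $e$ and offset $w$ at time $t$, and put*
$$\Lambda=\lambda t/r,\qquad\eta=\{\Lambda(e+w)\}^{1/2}+\Lambda.$$
*Then the output has error at most $e+O(\eta)$, and for $t\le\tau\le\min(4t,n)$ and $1\le j\le d$,*
$$|N_{\tau,j}(\mathbf y)-\tau u_j|\lesssim e+\eta+\{\lambda(\tau-t)\}^{1/2}.\tag{A.2}$$

*Proof.* Note that $\lambda\le\Lambda\le\eta$. Put $v_j=x_j+u_j-S_j(t)/t$, so that $t|v_j-x_j|\le e+w$, and let $\bar v_j$ be the projection of $v_j$ on $[0,1]$. By (A.1), the statistic (2.2) equals $z-v_j+\zeta$, where
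$$t|\zeta|\lesssim(\Lambda t|z-x_j|)^{1/2}+\Lambda\le(\eta t|z-v_j|)^{1/2}+\eta.$$
It therefore has the sign of $z-v_j$ whenever $t|z-v_j|$ exceeds a sufficiently large multiple of $\eta$. Consequently $a_j\le\bar v_j+O(\eta/t)$ and $b_j\ge\bar v_j-O(\eta/t)$ in every round. By Lemma 1(ii),
$$t|y_j-\bar v_j|\lesssim\eta,\qquad t\|\mathbf y-\mathbf x\|\lesssim e+w+\eta\lesssim e+w+\Lambda.\tag{A.3}$$

The difference between (2.3) and $N_{t',j}(\mathbf y)$ is
$$\{S_j(t')-N_{t',j}(\mathbf x)\}+(t'/r)\{R_{I^*,j}(\mathbf y)-R_{I^*,j}(\mathbf x)\}-\{R_{t',j}(\mathbf y)-R_{t',j}(\mathbf x)\}.$$
The first term is at most $e$ in absolute value. The other two are $O(\eta)$, by (A.1), (A.3) and $t'\le2t$. Projection on $[0,t']$ cannot increase the error, and rounding adds at most $1/2$. This proves the first claim.

Next, let $\epsilon_j=N_{t,j}(\mathbf x)-S_j(t)$, so that $t(v_j-u_j)=\epsilon_j-R_{t,j}(\mathbf x)$. If $v_j\notin[0,1]$, then $\bar v_j\in\{0,1\}$ lies between $x_j$ and $v_j$, and (A.1) gives $|R_{t,j}(\mathbf x)|\lesssim\eta$. Since $|v_j-\bar v_j|\le|v_j-u_j|$, we have $t|v_j-\bar v_j|\lesssim e+\eta$ in all cases. Hence
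$$N_{t,j}(\mathbf y)-tu_j=t(y_j-v_j)+R_{t,j}(\mathbf y)-R_{t,j}(\mathbf x)+\epsilon_j=O(e+\eta).$$
Finally, with $I=\{t+1,\dots,\tau\}$,
$$N_{\tau,j}(\mathbf y)-\tau u_j=\frac\tau t\{N_{t,j}(\mathbf y)-tu_j\}+R_{I,j}(\mathbf y)-\frac{\tau-t}tR_{t,j}(\mathbf y),$$
and (A.2) follows from (A.1) and $\tau\le4t$. □

*Step III.* Fix $\mathbf u$. Let $e_\ell$ be the largest error of $M_\ell$ up to time $n$, and $\Delta_\ell$ the largest sum of its error and offset. Up to time $2^{k_0+1}$, errors and offsets are at most $2n^{1/4}$. At any later time $\tau\le n$, the marker $M_\ell$ comes from the last completed block of level $\ell$. Lemma 2 applies to that block, with
$$\tau\le4t,\qquad\tau-t\le2n^{\beta_\ell},\qquad\Lambda\lesssim\lambda^2n^{1-\beta_\ell}.$$

At level $0$, errors accumulate over $O(\lambda)$ relocations, each with $\eta\lesssim\lambda\Delta_0^{1/2}+\lambda^2$. Thus $e_0\lesssim n^{1/4}+\lambda^2\Delta_0^{1/2}+\lambda^3$, and (A.2) gives $\Delta_0\lesssim\lambda^2\Delta_0^{1/2}+(\lambda n)^{1/2}$. It follows that
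$$\Delta_0\lesssim(\lambda n)^{1/2},\qquad e_0\lesssim\lambda^{9/4}n^{1/4}.\tag{A.4}$$

For the other levels, we use the identity
$$1-\beta_\ell+\beta_{\ell-1}/2=\beta_L,\qquad1\le\ell\le L.$$
Put $\Gamma=\lambda^2n^{\beta_L/2}$. Since $\beta_\ell\ge\beta_L>2/3$, we have $e_0+n^{1/4}\lesssim\Gamma$, and $\Lambda\lesssim\Gamma$ at every level.

Suppose that $\Delta_i\le H\lambda^2n^{\beta_i/2}$ for all $i<\ell$, where $H\ge1$. By the identity, the relocations at levels $1,\dots,\ell$ covered by Lemma 2 have $\eta\lesssim H^{1/2}\Gamma$. Each starts from a copy of the marker one level below, so the error grows by $O(H^{1/2}\Gamma)$ per level, and $e_\ell\lesssim LH^{1/2}\Gamma$. By (A.2),
$$\Delta_\ell\le A_1LH^{1/2}\lambda^2n^{\beta_\ell/2},$$
where $A_1\ge1$ depends only on $d$. By (A.4), we may enlarge $A_1$ so that $\Delta_0\le A_1^2\lambda^2n^{1/2}$. The choice $H=(A_1L)^2$ then closes the induction, and $\Delta_L\lesssim L^2\Gamma$.

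Let $(\mathbf x,\mathbf S)$ be $M_L$ at time $n$, and write $\mathbf Q=\mathbf Q_n^{\mathbf u}$. Since $N_{n,j}(\mathbf Q)=\lceil nu_j\rceil$ for $j\ge1$,
$$n|C_{n,L}(\mathbf u)-\widehat C_n(\mathbf u)|\le|S_0(n)-N_{n,0}(\mathbf x)|+\sum_{j=1}^d|N_{n,j}(\mathbf x)-N_{n,j}(\mathbf Q)|\le d(\Delta_L+1).$$
This proves the stated bound. Letting $n_0\to\infty$ gives the almost sure statement. □

*Proof of Corollary 1.* By Theorem 1, it suffices to prove both claims for $\widehat C_n$. For $\widehat C_n$, claim (ii) is Proposition 3.1 of Segers (2012).

For (i), fix a point $\mathbf u$ of differentiability. We have $nQ_j=\lceil nu_j\rceil-R_{n,j}(\mathbf Q)$ and $n\widehat C_n(\mathbf u)=nC(\mathbf Q)+R_{n,0}(\mathbf Q)$. By (A.1), almost surely $\|\mathbf Q-\mathbf u\|=O\{(\lambda/n)^{1/2}\}$, and then $R_{n,j}(\mathbf Q)=R_{n,j}(\mathbf u)+o(n^{1/2})$ for $0\le j\le d$. In particular $\mathbf Q-\mathbf u=O_{\mathbf P}(n^{-1/2})$, and differentiability yields
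$$n\{\widehat C_n(\mathbf u)-C(\mathbf u)\}=R_{n,0}(\mathbf u)-\sum_{j=1}^dC^{(j)}(\mathbf u)R_{n,j}(\mathbf u)+o_{\mathbf P}(n^{1/2}).$$
The multivariate central limit theorem completes the proof. □

## Appendix B. Proof of Theorem 2

We work on the event of Appendix A, with $n$ large. Constants may now depend on ($\mathcal S_2$), but not on $\mathbf u\in\mathcal U$. Put
$$\rho=n^{-3/4}\lambda^{9/4},\qquad\sigma_j=\sigma(u_j),\qquad\delta_j=\sigma_j(\lambda/n)^{1/2}+\rho.$$
Let $(\mathbf x,\mathbf S)$ be $M_0$ at time $n$, and $\mathbf Q=\mathbf Q_n^{\mathbf u}$. This marker and the $D_j$ were produced in the epoch $k$ for which $t=2^k\in(n/4,n/2]$.

*Step I.* By (A.4) and (A.2) with $\tau=t$, we have $|N_{t,j}(\mathbf x)-tu_j|\lesssim n\rho$. Comparing $x_j$ with the nearer of $0$ and $1$ in (A.1) gives $|R_{t,j}(\mathbf x)|\lesssim\sigma(x_j)(\lambda n)^{1/2}+\lambda$. Since $\sigma(x_j)\le\sigma_j+|x_j-u_j|^{1/2}$, we obtain $|x_j-u_j|\lesssim\delta_j$. The same argument at time $n$ gives $|Q_j-u_j|\lesssim\delta_j$. By (A.1) and (A.4),
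$$\widehat C_n(\mathbf u)-\frac{S_0(n)}n=C(\mathbf Q)-C(\mathbf x)+O(\rho),\qquad u_j-\frac{S_j(n)}n=Q_j-x_j+O(\rho).\tag{B.1}$$

*Step II.* Call $j$ *extreme* if $\sigma_j<n^{-1/4}\lambda^{7/4}$. For extreme $j$, $\delta_j\le2\rho$. For the other $j$, $\delta_j\le2\sigma_j(\lambda/n)^{1/2}$, and both $\delta_j$ and $|h_{k,j}|$ are $o(\sigma_j^2)$, uniformly in $\mathbf u$.

Let $\mathbf z$ be $\mathbf x$ or $\mathbf Q$. As $C$ is Lipschitz, replacing the extreme coordinates of $\mathbf z$ by those of $\mathbf u$ changes $C(\mathbf z)$ by $O(\rho)$. In the remaining coordinates, Taylor's formula and ($\mathcal S_2$) leave a remainder of order $\sum\delta_i\delta_j/(\sigma_i\sigma_j)\lesssim\lambda/n$. Since $0\le C^{(j)}\le1$, it follows that
$$C(\mathbf z)=C(\mathbf u)+\sum_{j=1}^dC^{(j)}(\mathbf u)(z_j-u_j)+O(\rho).$$
Together with (B.1), this gives
$$|\mathcal C_n(\mathbf u)-\widehat C_n(\mathbf u)|\lesssim\rho+\sum_{j=1}^d|D_j-C^{(j)}(\mathbf u)|\,\delta_j.\tag{B.2}$$

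*Step III.* Extreme indices contribute $O(\rho)$ to (B.2). Let $j$ be another index. Relative to the target $\mathbf u+h_{k,j}\mathbf e_j$, the marker copied at time $t$ has $e+w\lesssim n^{3/4}$, so $\eta\lesssim\lambda n^{3/8}$ in Lemma 2. At time $2t$, the output therefore has error and offset $O\{(\lambda n)^{1/2}\}$. By (A.1) and the Lipschitz property,
$$S_0^{[j]}/(2t)=C(\mathbf u+h_{k,j}\mathbf e_j)+O\{(\lambda/n)^{1/2}\}.$$
Likewise $S_0(2t)/(2t)=C(\mathbf u)+O\{(\lambda/n)^{1/2}\}$. By ($\mathcal S_2$),
$$|D_j-C^{(j)}(\mathbf u)|\lesssim\frac{(\lambda/n)^{1/2}}{|h_{k,j}|}+\frac{|h_{k,j}|}{\sigma_j^2}\lesssim\frac{\lambda^{1/2}n^{-1/4}}{\sigma_j}.$$
This index thus contributes $O(\lambda n^{-3/4})$ to (B.2). □

## Appendix C. Proof of Theorem 3

The idea is to divide the first axis into cells, each carrying independent information. The last observations select the cell that matters, too late for a small memory to have retained its content.

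Fix a small $\epsilon>0$. Implicit constants depend only on $d$ and $\mathbf u$. For fixed $\epsilon$, the $o(\cdot)$ terms are uniform in $s$ and $T_n$. Let $m=\lceil(ns)^{2/3}\rceil$ in case (a) and $m=\lfloor n/2\rfloor$ in case (b). Put $t=n-m$ and $1/h=\lceil ns/(\epsilon m^{1/2})\rceil$. For large $n$,
$$t\ge n/2,\qquad nh/m^{1/2}\le\epsilon/s,\qquad hn^{1/2}\le\epsilon,\qquad nh/\log n\to\infty.\tag{C.1}$$
A point belongs to *cell* $p$ if its first coordinate is in $((p-1)h,ph]$.

*Step I.* Fix an infinitely differentiable $\phi$ with compact support in $(0,1)$ such that $|\phi|\le1$, $\phi(1-z)=-\phi(z)$, $\phi\ge0$ on $(0,1/2)$, and $\Phi(1/8)>0$, where $\Phi(z)=\int_0^z\phi$. Then $\Phi\ge0$ on $[0,1]$, and $\Phi\ge\Phi(1/8)$ on $[1/8,7/8]$. Extend $\phi$ with period one. Define the copula density
$$f(\mathbf v)=1+\tfrac12\phi(v_1/h)(1-2v_2)\ \text{ in case (a)},\qquad f=1\ \text{ in case (b)}.$$

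Draw $\mathbf Y_1,\dots,\mathbf Y_t$ and $\mathbf Y_i^+,\mathbf Y_i^-$, $t<i\le n$, independently from $f$. Take a vector $\xi$ of independent fair signs and put $\mathbf Y_i=\mathbf Y_i^{\xi_i}$ for $i>t$. Then $\mathbf Y_1,\dots,\mathbf Y_n$ are i.i.d. Let $\mathbf Q$ be their vector of empirical quantiles at $\mathbf u$, and $J$ the cell of $\mathbf Q$.

In case (a), attach a further independent fair sign $\Theta_p$ to each cell. Obtain $\mathbf X_i$ from $\mathbf Y_i$ by reflecting the first coordinate about the midpoint of its cell whenever the sign of that cell is negative. Given $\Theta=(\Theta_p)$, the $\mathbf X_i$ are i.i.d. with density $1+\frac12\Theta_p\phi(v_1/h)(1-2v_2)$ on cell $p$. This is a copula density of the required kind, so it suffices to prove (a) on average over $\Theta$. Call a cell *visited* if it contains some $\mathbf Y_i^\pm$. Let $\mathcal G$ be generated by $\mathbf Y_1,\dots,\mathbf Y_t$, all the $\mathbf Y_i^\pm$, and the signs of the visited cells.

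In case (b), put $\mathbf X_i=\mathbf Y_i$, and call the last $d-1$ coordinates of a point its *tail*. Within each cell, order the points with index at most $t$ by their first coordinate, and pair the $i$th smallest with the $i$th largest, leaving any middle point unpaired. Let $\mathcal G$ be generated by all the $\mathbf Y_i^\pm$, the first coordinates of $\mathbf Y_1,\dots,\mathbf Y_t$, the tails of the unpaired points, and the unordered set of two tails of each pair. Let $\Theta_p$ record, for each pair in cell $p$, which tail belongs to the lower point. Given $\mathcal G$, all these choices are independent and fair.

In both cases, the following hold.

- The $\Theta_p$ are independent given $\mathcal G$, and $\xi$ is independent of $(\mathcal G,\Theta)$.
- $W_t$ is determined by $(\mathcal G,\Theta)$, and $T_n$ by $(\mathcal G,\xi,W_t)$.
- $\mathbf Q$ and $J$ are determined by $(\mathcal G,\xi)$, and $\widehat C_n(\mathbf u)$ by $(\mathcal G,\xi,\Theta_J)$.

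The last property holds because every cell other than $J$ lies entirely on one side of the first empirical quantile, while $\Theta$ does not affect the other quantiles.

*Step II.* We study the position of $Q_1$. Call it *central* if $z\equiv Q_1/h-(J-1)\in[1/8,7/8]$. The variable $Q_1$ has a unimodal beta density bounded by $O(n^{1/2})$. The density of $z$ is a Riemann sum of that density with mesh $h$, and so equals $1+O(hn^{1/2})$. Thus $Q_1$ is central with probability $3/4+O(\epsilon)$.

Let $\mathcal P$ be the set of cells with left endpoint in $[u_1/2,(1+u_1)/2]$. Then $\mathbf P(J\in\mathcal P)\to1$. Let $E\in\mathcal G$ be the event on which:

- no cell contains more than $3nh$ of the $n+m$ points drawn;
- for each $p\in\mathcal P$, the number $m_p$ of indices $i>t$ such that $(p-1)h$ separates $Y_{i,1}^+$ from $Y_{i,1}^-$ is at least $mu_1(1-u_1)/4$.

Chernoff's bound, a union bound and (C.1) give $\mathbf P(E)\to1$. On $E$, the equality $J=p$ forces $\#\{i\le n:Y_{i,1}\le(p-1)h\}$ to be within $3nh$ of $\lceil nu_1\rceil$. Given $\mathcal G$, this count is a constant plus a $\mathrm{Bin}(m_p,1/2)$ variable, whose atoms are at most $m_p^{-1/2}$. Hence, on $E$,
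$$\pi_p\equiv\mathbf P(J=p\mid\mathcal G)\lesssim nh/m^{1/2}\le\epsilon/s,\qquad p\in\mathcal P.\tag{C.2}$$

*Step III.* Given $\mathcal G$, let $\tau_p$ be the total variation distance between the law of $(W_t,\Theta_p)$ and the product of its marginals. Since the $\Theta_p$ are conditionally independent, their conditional mutual informations with $W_t$ sum to at most the entropy of $W_t$, which is at most $s\log2$. Pinsker's inequality gives $\sum_p\tau_p^2\le s$. By (C.2) and the Cauchy–Schwarz inequality, on $E$,
$$\sum_{p\in\mathcal P}\pi_p\tau_p\le\Big(\sum_{p\in\mathcal P}\pi_p\tau_p^2\Big)^{1/2}\lesssim\epsilon^{1/2}.$$

For $\delta>0$, put $\omega_\delta=\sup_a\mathbf P\{|\widehat C_n(\mathbf u)-a|\le\delta\mid\mathcal G,\xi\}$. Given $(\mathcal G,\xi)$, the event $\{|T_n-\widehat C_n(\mathbf u)|\le\delta\}$ depends only on $(W_t,\Theta_J)$. Its probability under the product of the marginals is at most $\omega_\delta$. Therefore
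$$\mathbf P\{|T_n-\widehat C_n(\mathbf u)|\le\delta\}\le\mathbf E\omega_\delta+\mathbf E\tau_J\le\mathbf E\omega_\delta+O(\epsilon^{1/2})+o(1).\tag{C.3}$$
It remains to show that
$$\mathbf P(\omega_\delta\le1/2)\ge3/4-O(\epsilon)-o(1),\tag{C.4}$$
with $\delta$ a constant multiple of $h$ in case (a), and of $(h/n)^{1/2}$ in case (b). Indeed, (C.3) is then at most $5/8+O(\epsilon^{1/2})+o(1)$, which is below $3/4$ for small $\epsilon$ and large $n$. The two values of $\delta$ have the orders $(ns)^{-2/3}$ and $n^{-3/4}s^{-1/2}$.

By Lemma 1(i) and (C.1), we may discard an event of vanishing probability and assume the following. First, $\|\mathbf Q-\mathbf u\|=o(1)$. Second, with $P$ the law of $\mathbf Y_1$, every box $B$ inside a cell contains $nP(B)+o(nh)$ of $\mathbf Y_1,\dots,\mathbf Y_n$ and $tP(B)+o(nh)$ of $\mathbf Y_1,\dots,\mathbf Y_t$, uniformly in $B$.

*Step IV.* We prove (C.4) in case (a). By exchangeability, the probability that a given $\mathbf Y_i$ lies in cell $J$, while no cell holds more than $3nh$ of $\mathbf Y_1,\dots,\mathbf Y_n$, is at most $3h$. Each unused point $\mathbf Y_i^{-\xi_i}$ is independent of $J$, and lies in that cell with probability $h$. So $J$ is visited with probability at most $4mh+o(1)=O(\epsilon)+o(1)$.

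Suppose that $J$ is not visited and $Q_1$ is central. Given $(\mathcal G,\xi)$, the sign $\Theta_J$ is then fair. Let $\nu$ be the number of $\mathbf Y_i$ in cell $J$ with $Y_{i,1}\le Q_1$. Let $(J-z')h$ be the $\nu$th largest first coordinate in that cell. Both $nhz$ and $nhz'$ equal $\nu+o(nh)$, so $z'=z+o(1)$.

According as $\Theta_J=1$ or $-1$, the contribution of cell $J$ to $n\widehat C_n(\mathbf u)$ is the number of $\mathbf Y_i$ in
$$B_+=((J-1)h,Q_1]\times\prod_{j\ge2}[0,Q_j]\qquad\text{or}\qquad B_-=[(J-z')h,Jh]\times\prod_{j\ge2}[0,Q_j].$$
Integrating $f$ gives
$$P(B_+)-P(B_-)=h\Big[z-z'+\tfrac12\{\Phi(z)+\Phi(z')\}(1-Q_2)\Big]\prod_{j\ge2}Q_j.$$
For large $n$, the two equally likely values of $\widehat C_n(\mathbf u)$ thus differ by at least $c_1h$, for a constant $c_1>0$. This proves (C.4) with $\delta=c_1h/3$.

*Step V.* We prove (C.4) in case (b). Each of the two outer eighths of cell $J$ contains at least $nh/20$ of the first $t$ points. If $Q_1$ is central, it therefore separates the two members of each of the $\lfloor nh/20\rfloor$ outermost pairs.

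These pairs are selected using first coordinates only, so their tails are i.i.d. uniform. By the law of large numbers, with probability tending to one, at least $c_2nh$ of them have one tail below $(u_2,\dots,u_d)/2$ and the other with first entry above $(1+u_2)/2$, for a constant $c_2>0$. In each such pair, exactly one tail is below $(Q_2,\dots,Q_d)$.

Given $(\mathcal G,\xi)$, a pair separated by $Q_1$ with exactly one tail below $(Q_2,\dots,Q_d)$ contributes an independent fair Bernoulli variable to $n\widehat C_n(\mathbf u)$. All other contributions are fixed. Hence, on the events just described, $n\widehat C_n(\mathbf u)$ is a constant plus a $\mathrm{Bin}(\nu',1/2)$ variable with $\nu'\ge c_2nh$, and
$$\omega_\delta\le(2n\delta+1)(c_2nh)^{-1/2}.$$
For $\delta=(c_2h/n)^{1/2}/5$ and large $n$, this is at most $1/2$, which proves (C.4). □
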